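\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\rr}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\pa}{\partial}
\newcommand{\V}{{\mathcal V}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\Z}{{\mathcal Z}}
\newcommand{\R}{{\mathcal R}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\old}{{\rm o}}
\newcommand{\new}{{\rm n}}
\def\para#1{\vskip 0.4\baselineskip\noindent{\bf #1}}
\def\qed{\hfill$\Box$}

\title{\LARGE\bf Existence of Local Orthogonal Coordinates with Frames of Any
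H\"older Exponent Below 2/3, Its Sharpness, and an Application to
Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work finds the H\"older exponent at which curvature begins to obstruct
orthogonal coordinates. For any $\al<2/3$, every smooth Riemannian metric, in any
dimension, has local $C^1$ orthogonal coordinates whose unit coordinate vector
fields are $C^\al$. For $\al>2/3$ the classical curvature obstruction holds, so in
dimensions six and higher such coordinates do not exist near a point with generic
curvature tensor. As an application, we consider regime-switching differential
games in smooth domains with smooth, nondegenerate, uncontrolled diffusion,
Lipschitz drift and running cost, and smooth exit cost. Under Isaacs' condition
they are approximated with error $O(h^\al)$, $\al<2/3$, by nearest-neighbor Markov
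games on overlapping grids that have pure saddle points.
\end{abstract}

\section{Introduction}

Markov chain approximation replaces a stochastic differential game by a game on a
grid \cite{Kushner,KD}. Song and Yin \cite{SY} used it for regime-switching
diffusions whose controls need not be separable. To obtain nonnegative transition
probabilities they assume that the diffusion matrix $A$ is diagonally dominant.
When it is not, they suggest a change of coordinates, following \cite{KD}. On a
fixed Cartesian grid, the alternative is a stencil that widens with the anisotropy
\cite{BZ,MW,Reisinger}. The ideal change of coordinates would make $A$ diagonal, so
that the chain needs only its $2n$ nearest neighbors. Such coordinates are
orthogonal coordinates of the Riemannian metric $g=A^{-1}$. The consistency error of
the resulting chain is controlled by the regularity of the directions of the grid
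lines, and so one asks how regular these directions can be.

The existence of orthogonal coordinates is an old question. They exist locally on
surfaces, and in dimension three by a theorem of DeTurck and Yang \cite{DY}. For
$n\ge4$ the problem is overdetermined and curvature obstructs it. Tod \cite{Tod}
studied the integrability conditions, and Gauduchon and Moroianu \cite{GM} proved
non-existence on $\mathbb{CP}^m$ and $\mathbb{HP}^m$, $m\ge2$; see also
\cite{Johnson}. These results concern smooth coordinates. It has been known since
Nash \cite{Nash} that curvature obstructions may disappear at low regularity
\cite{Gromov}, and the difficulty is to locate the transition. For isometric
immersions of convex surfaces, Borisov's rigidity holds above $C^{1,2/3}$
\cite{CDS}; see \cite{Inauen} for recent progress on flexibility and for the gap
between the two regimes. Problems in which the transition has been located include
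energy conservation for the Euler equations \cite{CET,Isett} and H\"older maps into
the Heisenberg group \cite{WY}.

In this paper we locate it for orthogonal coordinates, measuring regularity by the
H\"older exponent $\al$ of the unit coordinate vector fields. Every smooth metric has
local $C^1$ orthogonal coordinates with any prescribed $\al<2/3$. For $\al>2/3$ the
classical curvature identity holds, and it excludes generic curvature tensors when
$n\ge6$. The critical exponent does not depend on the dimension.

The existence proof starts from the integrability of the Lam\'e equations
\cite{Zakharov}. The vectorial Ribaucour transformation \cite{DFT,LM} builds
orthogonal coordinates of flat space from finitely many circles and a solution of a
matrix Riccati system. We use a version of this formula with infinitely many circles.
Informally, the cancellation that makes the resulting metric flat then leaves a
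boundary term of size $(\text{amplitude})^3(\text{frequency})^2$, which need not
vanish when $\al<2/3$. We apply an iteration of Nash type to the Riccati system and
make this term equal to the curvature of $g$.

Section II gives the definitions. Section III proves existence below $2/3$, and
Section IV proves sharpness. Section V applies the coordinates to differential
games. Section VI lists what remains open.

\section{Formulation}

Let $g$ be a smooth Riemannian metric on an $n$-dimensional manifold, $n\ge2$, and
let $R$ be its curvature tensor. The standard basis of $\rr^n$ is $e_1,\dots,e_n$,
and $\pa_k=\pa/\pa y_k$.

\begin{defn}
A system of orthogonal coordinates is a $C^1$ diffeomorphism $X$ from an open subset
of $\rr^n$ onto an open subset of the manifold such that $g(\pa_iX,\pa_kX)=0$ for
$i\ne k$. Its frame consists of the unit vector fields $E_k=\pa_kX/|\pa_kX|_g$. The
frame is $C^\al$ if these fields are locally H\"older continuous with exponent $\al$.
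\end{defn}

H\"older continuity refers to the given smooth structure of the manifold. If the
frame is $C^\al$, then all coordinate curves and hypersurfaces are $C^{1,\al}$
submanifolds. The condition is unchanged when each $y_k$ is replaced by a $C^1$
function of itself with positive derivative, so it is a property of the grid.

For smooth orthogonal coordinates it is classical \cite{GM,Tod} that
\begin{equation}\label{obs}
R(E_i,E_j,E_k,E_l)=0\quad\text{whenever $i,j,k,l$ are distinct.}
\end{equation}
We determine the regularity of the frame needed for \eqref{obs}.

\section{Existence of Orthogonal Coordinates}

\begin{thm}\label{main}
Let $0<\al<2/3$.
\begin{enumerate}
\item[(a)] For each $s>0$ there is $s_0>0$ such that every smooth metric $g$ on
$\rr^n$ with $\|g-I\|_{C^4}\le s_0$ has orthogonal coordinates $X$, mapping $\rr^n$
onto $\rr^n$, with a $C^\al$ frame and $|DX-I|\le s$.
\item[(b)] Near any point $x_0$ of a smooth Riemannian manifold there are orthogonal
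coordinates with a $C^\al$ frame. The frame at $x_0$ can be taken arbitrarily close
to any given orthonormal basis.
\end{enumerate}
\end{thm}

Part (b) follows from (a). Take a chart centered at $x_0$ in which the given basis is
$e_1,\dots,e_n$, and a cutoff function $\varphi$ equal to $1$ on the unit ball. The
metrics $I+\varphi(x)(g(hx)-I)$ tend to $I$ in $C^4$ as $h\to0$, and on the unit
ball they are rescalings of $g$. The rest of this section proves (a).

\subsection{Scales and Circles}

Fix $\e\in(0,1/100)$ with $3\al<2-18\e$. We choose a large number $M$, then a large
integer $m_0$, and then a small $s_0$. Constants $C$ depend only on $n$. The constant
in $O(\cdot)$ may also depend on $M$, $\e$ and $\al$. The constant in $o(\cdot)$
tends to zero as $m_0\to\infty$ with $M$ fixed. All of them are uniform in the stage
$m$ and in the input $\zeta$ introduced below. For $m\ge m_0$ put
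\begin{equation}\label{scales}
\begin{gathered}
\nu_m=M^m,\qquad \kappa_m=\nu_m^{3-16\e},\qquad \pi_m=\nu_m^{\e}\kappa_m^{-1/2},\\
\rho_m=\nu_m^{-1/2+\e},\qquad \delta_m=\nu_m^{-1/2+6\e},\qquad
\tau_m=\delta_m/\nu_m,\qquad b_m=\nu_{m+1}/\rho_m .
\end{gathered}
\end{equation}
Since $M^\e\ge2$, a sum over $m$ of $\nu_m^{a}$ with $|a|\ge\e$ is at most twice its
largest term. In estimates, $|\cdot|$ is the Euclidean or operator norm, maximized
over $y\in\rr^n$.

Define Euclidean spaces by
$$
\V_{m_0}=0,\qquad \Y_m=\V_m\oplus\rr^{2n}\oplus\rr^{2n},\qquad
\V_{m+1}=\bigoplus_{k=1}^n(\Y_m\oplus\Y_m).
$$
Let $J_k$ act on the $k$th summand of each $\V_m$ by $(x,\hat x)\mapsto(\hat x,-x)$,
and by zero on the other summands. We have $N_m=\dim\V_m\le(10n^2)^m$, so
$N_m^2\le\nu_m^\e$ for large $M$. Write $\V^m=\bigoplus_{r\le m}\V_r$. The component
of a vector $x$ in $\V_r$ is $x_{(r)}$. The same notation is used for the rows of a
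matrix, and $W_{(rt)}$ denotes a block. The indices $i,k$ always range over
$1,\dots,n$.

Each $\V_m$ splits into coordinate planes, each rotated by exactly one $J_k$. Assign
to these planes frequencies in $[\kappa_m,2\kappa_m]$ at mutual distance at least
$\kappa_m/N_m$. Let $p_k(y_k)\in\prod_m\V_m$ have the component
$\sqrt{2/\omega}\,(\cos\omega y_k,\sin\omega y_k)$ in a plane of $J_k$ with frequency
$\omega$, and the component zero in the remaining planes. Let $\dot p_k$ be its
derivative and $p$ the matrix with columns $p_k$. The mean of $p_k\dot p_k^\top$ is
$J_k$. Using primitives of mean zero and a bar for the mean, set
$$
\phi=\sum_k\int p_k\,dy_k,\qquad
T=\sum_k\Big(\int(p_k\dot p_k^\top-J_k)\,dy_k+\tfrac12\overline{p_kp_k^\top}\Big).
$$
Then
\begin{equation}\label{fast}
\pa_k\phi=p_k,\qquad \pa_kT=p_k\dot p_k^\top-J_k,\qquad T+T^\top=pp^\top .
\end{equation}
Two distinct frequencies $\omega,\omega'$ give entries of $T$ of size at most
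$C\sqrt{\omega'/\omega}\,/|\omega-\omega'|$. The spacing of the frequencies and the
bound on $N_m$ therefore yield
\begin{equation}\label{fastb}
\begin{gathered}
\kappa_r|\phi_{(r)}|+|p_{(r)}|+\kappa_r^{-1}|\pa p_{(r)}|\le C\pi_r,\\
|T_{(rt)}|\le C\pi_r\pi_t\min(1,\kappa_t/\kappa_r),\qquad
|\pa T_{(rt)}|\le C\pi_r\pi_t\kappa_t .
\end{gathered}
\end{equation}

The proof ends with a fixed point argument in the set $\Z$ of sequences of functions
$\zeta_{(r)}:\rr^n\to\V_r$ with $|\zeta_{(r)}|\le M\tau_r$ and
$\Lip\zeta_{(r)}\le1$. For $\zeta\in\Z$ put
\begin{equation}\label{uv}
u=\phi-T\zeta,\qquad v=-p^\top\zeta .
\end{equation}
Since $\pi_t\kappa_t\tau_t=\nu_t^{-\e}$, \eqref{fastb} gives
$$
|u_{(r)}|\le C\pi_r/\kappa_r,\qquad \Lip u_{(r)}\le C\pi_r,\qquad
|v|=o(1/\nu_{m_0}),\qquad \Lip v=o(1).
$$

We say that a bounded function has \emph{frequency at most} $\nu$ if its Fourier
transform is supported in the ball of radius $\nu$. Each derivative then costs a
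factor $C\nu$, by Bernstein's inequality. Fix a real Schwartz kernel whose Fourier
transform is supported in the unit ball and equals $1$ near $0$, and let $\K_m$ be
convolution with this kernel at scale $1/\nu_m$. For $m>m_0$ put
$u^m=\K_m(u_{(r)})_{r\le m}$ and $v^m=\K_mv$. Put $u^{m_0}=0$ and $v^{m_0}=0$. We use
the norms
$$
\|x\|_-=\max_r\frac{|x_{(r)}|}{b_r},\qquad \|x\|_+=\sum_rb_r|x_{(r)}|,\qquad
[x]_m=\max_{0\le j\le2}\nu_m^{-j}|\pa^jx| .
$$
Note that $|x^\top x'|\le\|x\|_+\|x'\|_-$ and $[xx']_m\le C[x]_m[x']_m$.

Write $\Delta u=u^{m+1}-u^m$ and $\Delta v=v^{m+1}-v^m$. Then
\begin{equation}\label{ub1}
|\pa u^m_{(r)}|+\nu_m|\Delta u_{(r)}|\le C\pi_r\min(1,\nu_m/\kappa_r),\qquad
|\pa v^m|+\nu_m|\Delta v|=o(1).
\end{equation}
We have $b_r\pi_r=M\nu_r^{8\e}$ and $\delta_m/\rho_m=\nu_m^{5\e}$, while
$\min(1,\nu_m/\kappa_r)\le(\nu_m/\kappa_r)^{4\e}\le\nu_m^{4\e}\nu_r^{-9\e}$. Hence
\begin{equation}\label{ub2}
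\|\pa u^m\|_+=o(\delta_m/\rho_m),\qquad \|\Delta u\|_+=o(\tau_m/\rho_m).
\end{equation}

\subsection{The Riccati System and Its Defects}

A \emph{state} at stage $m$ consists of smooth functions of $y\in\rr^n$. These are a
map $\Sigma=(X,F)$ into the orthonormal frame bundle of $(\rr^n,g)$, a vector
$z\in\V^m$, and linear maps $W:\V^m\to\V^m$ and $\psi:\rr^n\to\V^m$ with
\begin{equation}\label{sym}
W+W^\top=\psi\psi^\top .
\end{equation}
Let $a_k=F^{-1}\pa_kX$, and let the skew matrix $w_k$ be the Levi-Civita connection
form evaluated on $\pa_k\Sigma$. Since the torsion vanishes, $\pa_ka_i+w_ka_i$ is
symmetric in $(k,i)$. Put
$$
\nabla_k=\pa_k+WJ_k,\qquad U_k=\pa_ku^m-J_kz,\qquad
\Theta_k=e_k+\pa_kv^m+\psi^\top U_k,\qquad \A_k=\psi^\top J_k\psi .
$$
The \emph{defects} of the state are
\begin{equation}\label{defects}
\begin{gathered}
P_k=\nabla_k\psi,\qquad
S_k=\nabla_kW-P_k\psi^\top=\pa_kW-(\pa_k\psi)\psi^\top-WJ_kW^\top,\\
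Q_k=\nabla_kz-W\pa_ku^m-\psi(e_k+\pa_kv^m)=\pa_kz+W^\top U_k-\psi\Theta_k,\\
D_{ki}=P_ke_i-S_kJ_iz,\qquad \eta_k=\Theta_k-a_k .
\end{gathered}
\end{equation}
The alternative expressions follow from \eqref{sym}, which also shows that $S_k$ is
skew. The equations $P=S=Q=0$ form the Riccati system. The equation $\eta=0$ ties it
to the metric $g$.

\begin{lem}\label{ident}
For every state, the two expressions
\begin{gather}
\nabla_kQ_i+P_k\Theta_i+S_kU_i,\label{id1}\\
(\A_k+w_k)\Theta_i-\pa_k\eta_i-w_k\eta_i+P_k^\top U_i+\psi^\top J_kQ_i\label{id2}
\end{gather}
are symmetric in $(k,i)$.
\end{lem}

\para{Proof.} Write $\equiv$ for equality up to symmetric terms. Since
$\nabla_k\nabla_iz\equiv(\nabla_kW)J_iz$,
$$
\nabla_kQ_i\equiv-(\nabla_kW)U_i-P_k(e_i+\pa_iv^m)=-S_kU_i-P_k\Theta_i .
$$
Next, $\pa_k\Theta_i\equiv(\pa_k\psi)^\top U_i+\psi^\top J_k\pa_iz$. Substituting
$(\pa_k\psi)^\top=P_k^\top+\psi^\top J_kW^\top$ and
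$\pa_iz=Q_i-W^\top U_i+\psi\Theta_i$ gives
$$
\pa_k\Theta_i\equiv\A_k\Theta_i+P_k^\top U_i+\psi^\top J_kQ_i .
$$
Subtract $\pa_ka_i\equiv-w_k(\Theta_i-\eta_i)$ to obtain \eqref{id2}. \qed

\subsection{The Iteration}

Let $\jmath:\V_m\to\V^m$ be the inclusion. With a constant $K=K(n)$ fixed below, we
require the following at stage $m$.

\begin{itemize}
\item[(H1)] $W,\psi,z$ have frequency at most $10\nu_m$, and
$|W_{(rt)}|\le Kb_r\rho_t$, $|\psi_{(r)}|\le M\delta_r$,
$|z_{(r)}|\le(K-2^{r-m})\tau_r$.
\item[(H2)] $(S_k)_{(rt)}=0$ for $r,t<m$, and
$\|S_k\jmath\|_-\le M^{2\e}\nu_m\rho_m$.
\item[(H3)] $\|Q_k\|_-\le M^{-4}\rho_m\tau_m$ and
$\|D_{ki}\|_-\le\rho_{m+1}\delta_{m+1}$.
\item[(H4)] $[\eta]_m\le\delta_{m+1}\tau_{m+1}$.
\end{itemize}

\begin{lem}\label{iter}
If $M$ and $m_0$ are large and $s_0$ is small, then for each $\zeta\in\Z$ there are
states satisfying {\rm(H1)--(H4)} for all $m\ge m_0$. From stage $m$ to stage $m+1$,
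the existing blocks of $W$ and $\psi$ are unchanged and $z_{(r)}$ changes by at most
$2^{r-m-1}\tau_r$. The map $\Sigma$ changes by $o(1/\nu_{m+1})$ uniformly, and $w$
changes by $o(1/\nu_{m+1})$ in the norm $[\cdot]_{m+1}$. Each state depends
continuously on $\zeta$, for locally uniform convergence of components.
\end{lem}

\para{Proof.} At stage $m_0$ we have $\V^{m_0}=0$ and $\Theta_k=e_k$. Take $X(y)=y$
and $F=g^{-1/2}$. For small $s_0$, (H4) holds and $\|w\|_{C^2}\le1$. Moreover, $R$
and its first two covariant derivatives are bounded by $1$.

Suppose stage $m$ has been reached. By (H2) and skewness,
$|(S_k)_{(rt)}|\le\rho_m^2b_rb_t$. Summing geometric series and using \eqref{ub1}, we
find that (H1)--(H3) imply
\begin{equation}\label{cons}
\begin{gathered}
\|WJ_kx\|_-\le C\nu_{m+1}\|x\|_-,\qquad |(W^\top x)_{(r)}|\le C\rho_r\|x\|_+,\qquad
\|S_kx\|_-\le\rho_m^2\|x\|_+,\\
\|z\|_+\le Cb_m\tau_m=CM\delta_m/\rho_m,\qquad \|\psi\|_+=O(b_m\delta_m),\qquad
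\|P_k\|_-=O(\rho_m\delta_m),\\
|(U_k)_{(r)}|\le C\pi_r,\qquad |\psi|=o(1),\qquad |\Theta_k-e_k|=o(1).
\end{gathered}
\end{equation}
The bound on $P_k$ comes from $P_ke_i=D_{ki}+S_kJ_iz$. In the rest of the proof,
$\nu,\rho,\delta,\tau$ without an index carry the index $m+1$. Put $c=b_m\rho$. Then
\begin{equation}\label{ratios}
c=M^{-1/2+\e}\nu,\quad c\delta_m=M^{-5\e}\nu\delta,\quad
c\tau_m=M^{1-5\e}\delta,\quad b_{m+1}=M\nu/\rho,\quad \|Q_k\|_-\le M^{-2}\rho\tau .
\end{equation}
We first add the level $\V_{m+1}$, keeping $u^m$, $v^m$ and $\Sigma$. We then replace
$u^m,v^m$ by $u^{m+1},v^{m+1}$.

\para{Step 1: the new level.} Put
$$
\tilde\eta_{ki}=e_i^\top\eta_k+z^\top J_iQ_k,\qquad \lambda=\K_{m+1}\tilde\eta .
$$
By \eqref{cons} and (H3),
$[z^\top J_iQ_k]_m\le CM^{-3}\delta_m\tau_m\le CM^{-1}\delta\tau$. Thus
$[\tilde\eta]_m\le2\delta\tau$. Let
$$
\gamma(y)=n^{-1/2}(\cos\nu y_1,\sin\nu y_1,\dots,\cos\nu y_n,\sin\nu y_n),
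$$
so that $|\gamma|=1$, $\gamma\cdot\pa_i\gamma=0$, and the vectors $\pa_i\gamma$ are
orthogonal with squared length $\nu^2/n$. Define $B:\V_{m+1}\to\V^m$ and
$f\in\V_{m+1}$ by their parts $(B^k,\hat B^k)$ and $(f^k,\hat f^k)$ on the $k$th copy
of $\Y_m\oplus\Y_m$:
\begin{align*}
B^k&=\Big(c^{-1}(I-\tfrac12\jmath\jmath^\top)S_k\jmath,\ \
-\frac1\tau\Big[Q_k\gamma^\top+\frac n{2\nu^2}\sum_iD_{ki}\,\pa_i\gamma^\top\Big],\ \ 0\Big),
&\hat B^k&=(c\jmath,\,0,\,0),\\
\hat f^k&=\Big(0,\ \ \tau\gamma,\ \ \frac n{2\tau\nu^2}\sum_i\lambda_{ki}\,\pa_i\gamma\Big),
&f^k&=(0,\,0,\,\tau\gamma).
\end{align*}
These satisfy
\begin{equation}\label{solve}
BJ_kB^\top=S_k,\qquad BJ_kf=-Q_k,\qquad BJ_k\pa_if=-\tfrac12D_{ki},\qquad
(\pa_if)^\top J_kf=\lambda_{ki}.
\end{equation}
Indeed, with $\Pi=\jmath\jmath^\top$ the first product is
$S_k\Pi+\Pi S_k-\Pi S_k\Pi$, which equals $S_k$ by (H2). The next two involve only the
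middle component of $\Y_m$. The last equals $2\pa_if^k\cdot\hat f^k$ because
$f^k\cdot\hat f^k=0$. By (H2), (H3) and \eqref{ratios},
$$
\|B\|_-\le C_0\rho,\qquad |f|\le C_0\tau,
$$
where $C_0=C_0(n)$ does not depend on $K$. We take $K=C_0+2$. Define
$\chi:\rr^n\to\V_{m+1}$ and the extended state by
$$
\chi e_i=\pa_if-B^\top J_iz,\qquad
W^+=\begin{pmatrix}W&B\\ \chi\psi^\top-B^\top&\frac12\chi\chi^\top\end{pmatrix},\qquad
\psi^+=\begin{pmatrix}\psi\\ \chi\end{pmatrix},\qquad
z^+=\begin{pmatrix}z\\ f\end{pmatrix}.
$$
Relation \eqref{sym} is preserved. We have $|B|\le Cc$ and
$|\chi|\le C\delta+Cc\tau_m\le M\delta$. For $t\le m$,
$$
|W^+_{(m+1,t)}|\le C_0b_t\rho+o(1)\le Kb_{m+1}\rho_t .
$$
The old defects $S,Q,D$ have frequency at most $30\nu_m\le\nu$. Hence $B$ and $f$ have
frequency at most $2\nu$, $\chi$ at most $3\nu$, and $W^+$ at most $6\nu$. So the
extended state satisfies (H1) with index $m+1$.

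\para{Step 2: the defects $S$, $Q$ and $\eta$.} The labels $\old$ and $\new$ refer to
$\V^m$ and $\V_{m+1}$. Symbols without $+$ refer to the state at stage $m$. Put
$\hat P_k=P_k+\frac12BJ_k\chi$, so that $\|\hat P_k\|_-=O(\rho\delta)$. From
\eqref{defects} and \eqref{solve},
$$
(S_k^+)_{\old\old}=S_k-BJ_kB^\top=0,\qquad
(S_k^+)_{\old\new}=\nabla_kB-\hat P_k\chi^\top,\qquad
|(S_k^+)_{\new\new}|\le Cc^2+o(\nu)\le\nu^2 .
$$
The new columns of $S_k^+$ therefore have norm $\|\cdot\|_-$ at most $C\nu\rho$. This
gives (H2) once $M^{2\e}\ge C$.

We have $\Theta_k^+=\Theta_k-\chi^\top J_kf$. The definition of $\chi$ then gives
$$
(Q_k^+)_\old=Q_k+BJ_kf=0,\qquad
(Q_k^+)_\new=B^\top\pa_ku^m-\chi(\Theta_k-e_k)+\tfrac12\chi\chi^\top J_kf .
$$
The last expression is $o(\delta)$ by \eqref{ub2} and \eqref{cons}. Thus
$\|Q_k^+\|_-=o(\rho\tau)$.

By \eqref{solve}, $e_i^\top\chi^\top J_kf=\lambda_{ki}-z^\top J_iQ_k$. Hence
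$\eta^+=\tilde\eta-\K_{m+1}\tilde\eta$. The kernel has vanishing first moments, so
$$
[\eta^+]_{m+1}\le C\nu^{-2}|\pa^2\tilde\eta|\le CM^{-2}\delta\tau
=CM^{-12\e}\delta_{m+2}\tau_{m+2}.
$$

\para{Step 3: the defect $D$.} On the old rows, $(P_k^+)_\old=P_k+BJ_k\chi$. Applying
$\nabla_k$ to $BJ_if=-Q_i$ gives $(\nabla_kB)J_if=-\nabla_kQ_i+\frac12D_{ik}$.
Therefore
$$
(D_{ki}^+)_\old=\tfrac12(D_{ki}-D_{ik})+\nabla_kQ_i+\hat P_k\chi^\top J_if .
$$
Here $\|\nabla_kQ_i\|_-\le CM^{-2}\rho\delta$, and the last term is $o(\rho\delta)$ in
the same norm. Moreover,
$$
\|P_k\Theta_i+S_kU_i-D_{ki}\|_-=\|P_k(\Theta_i-e_i)+S_k\pa_iu^m\|_-=o(\rho\delta).
$$
The symmetry of \eqref{id1} now bounds $D_{ki}-D_{ik}$, and we obtain
$\|(D_{ki}^+)_\old\|_-\le CM^{-2}\rho\delta$.

On the new rows,
$$
(P_k^+)_\new=\pa_k\chi-B^\top J_k\psi+o(\delta),\qquad
-(S_k^+)_{\new\old}=\pa_kB^\top-B^\top J_kW^\top-\chi\hat P_k^\top .
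$$
The terms containing $\pa_kB^\top$ cancel in $D^+$, which leaves
\begin{equation}\label{Dn}
(D_{ki}^+)_\new=\pa_k\pa_if-B^\top J_i\pa_kz-B^\top J_k(\psi e_i+W^\top J_iz)
-(S_k^+)_{\new\new}J_if+o(\delta).
\end{equation}
By the definition of $Q_i$,
$$
\psi e_i+W^\top J_iz=\pa_iz-Q_i+W^\top\pa_iu^m-\psi(\Theta_i-e_i).
$$
Bernstein's inequality gives $\|\pa z\|_+\le Cb_m\delta_m$. Also
$\|Q_i\|_+\le2b_m^2\|Q_i\|_-\le b_m\delta_m$. The last two terms are $o(b_m\delta_m)$
in $\|\cdot\|_+$, by \eqref{ub2} and \eqref{cons}. So \eqref{Dn} is bounded by
$C\nu\delta+Cc\delta_m\le C\nu\delta$. Dividing by $b_{m+1}$ and combining with the
old rows,
$$
\|D_{ki}^+\|_-\le CM^{-1}\rho\delta=CM^{-7\e}\rho_{m+2}\delta_{m+2}.
$$

We now fix $M$. For large $m_0$, the extended state satisfies (H1)--(H4) with index
$m+1$, with a factor $\frac12$ to spare in (H3) and (H4). In particular \eqref{cons}
holds for it with index $m+1$. From now on we drop the superscript $+$.

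\para{Step 4: comparison of connections.} We claim that
\begin{equation}\label{conn}
[\A_k+w_k]_{m+1}=O(\delta^2).
\end{equation}
The bounds on the earlier increments of $w$ give $[w]_{m+1}\le2$. For $j=1,2$ they
also give $\nu^{-j}|\pa^jw|\le(m+1)/\nu=O(\delta^2)$. The term
$\psi_{(r)}^\top J_k\psi_{(r)}$ of $\A_k$ is $O(\delta_r^2)$ and has frequency at most
$20\nu_r$. Since $\delta_r^2\nu_r=\nu_r^{12\e}$ increases with $r$, we have
$\nu^{-j}|\pa^j\A_k|=O(\delta^2)$ for $j=1,2$.

It remains to bound the supremum. Apply Lemma \ref{ident} to the extended state. Its
proof does not depend on the choice of the smooth functions $u^m,v^m$. Every term of
\eqref{id2} after the first is $O(\delta^2)$, by (H3), (H4), \eqref{ub2} and
\eqref{cons}. The linear map sending $n$ skew matrices $\Xi_k$ to the vectors
$\Xi_ke_i-\Xi_ie_k$ is injective, as in the uniqueness of the Levi-Civita connection.
It remains uniformly injective when $e_i$ is replaced by $\Theta_i=e_i+o(1)$. This
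proves \eqref{conn}.

\para{Step 5: updating the input.} Replace $u^m,v^m$ by $u^{m+1},v^{m+1}$, and
replace $z$ by $z+\Delta z$, where
$$
\xi=\psi^\top\Delta u+\Delta v,\qquad
\Delta z=W\Delta u+\psi\Delta v=\psi\xi-W^\top\Delta u .
$$
The defects $P$ and $S$ are unchanged, and direct substitution gives
\begin{equation}\label{upd}
\Delta Q_k=S_k\Delta u+P_k\xi,\qquad \Delta D_{ki}=-S_kJ_i\Delta z,\qquad
\Delta\Theta_k=\pa_k\xi-\A_k\xi-P_k^\top\Delta u .
\end{equation}
By \eqref{ub1}, $[\xi]_{m+1}=o(1/\nu)$ and $[\pa\xi]_{m+1}=o(1)$. By \eqref{ub2},
\eqref{cons} and $\delta_r/\rho_r\le\delta/\rho$,
$$
|\Delta z_{(r)}|=o(\rho_r\tau/\rho)=o(\tau_r)\,(\nu_r/\nu)^{1-5\e}.
$$
This is at most $2^{r-m-1}\tau_r$, and $\Delta z$ has frequency at most $7\nu$, so (H1)
holds at stage $m+1$. Also $\|\Delta z\|_+=o(\delta/\rho)$. Hence
$\|\Delta Q_k\|_-=o(\rho\tau)$ and $\|\Delta D_{ki}\|_-=o(\rho\delta)$, and (H3) holds.

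Finally, move $X(y)$ for unit time along the geodesic with initial velocity
$F(y)\xi(y)$, carrying $F(y)$ by parallel transport. This defines the new $\Sigma$.
With $\sigma\in[0,1]$ as the time, Cartan's structure equations read
$$
\pa_\sigma a_k=\pa_k\xi+w_k\xi,\qquad \pa_\sigma w_k=\R(\xi,a_k),
$$
where $\R$ is the curvature expressed in the moving frame. The derivative $\pa_k\R$ is
the covariant derivative of the curvature along $a_k$, plus terms bilinear in $w_k$
and $\R$. Thus $[\R]_{m+1}$ is bounded as long as $[a]_{m+1}$ and $[w]_{m+1}$ are.
These two norms are at most $C$ at $\sigma=0$, and while they are bounded they change
at rate $o(1)$. By continuity in $\sigma$ at each $y$, they remain bounded on $[0,1]$.
So $w$ changes by $o(1/\nu)$ in $[\cdot]_{m+1}$, and \eqref{upd} gives
$$
\Delta\eta_k=-(\A_k+w_k)\xi-P_k^\top\Delta u
-\int_0^1(1-\sigma)\R(\xi,a_k)\xi\,d\sigma ,
$$
with $w_k$ taken at $\sigma=0$. In $[\cdot]_{m+1}$ the first term is $o(\delta\tau)$ by
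\eqref{conn}, and so is the second by \eqref{ub2} and \eqref{cons}. The third is
$o(\nu^{-2})=o(\delta\tau)$. This proves (H4).

Each stage uses finitely many convolutions of uniformly bounded functions with
Schwartz kernels, differentiations of smooth functions, polynomial operations and
geodesic flows. By induction, the state and all its derivatives depend continuously on
$\zeta$, locally uniformly in $y$. \qed

\subsection{Proof of Theorem \ref{main}(a)}

Let $m\to\infty$ in Lemma \ref{iter}. We obtain infinite matrices $W,\psi$ satisfying
\eqref{sym}, uniform limits $z_{(r)}$ with $|z_{(r)}|\le K\tau_r$, and a uniform limit
$\Sigma=(X,F)$. The map $\Sigma$ is Lipschitz because $a$ and $w$ are uniformly
bounded. Put $\theta_j=\nu_j^{-2+18\e}$. Then
\begin{equation}\label{theta}
\pi_j|\psi_{(j)}|+\sum_{\max(r,t)=j}\pi_r\pi_t|W_{(rt)}|=O(\theta_j).
\end{equation}
For $\psi$ and for $r\le t$ this follows from (H1), since
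$\pi_j\delta_j=\nu_j^{-2+15\e}$, $\pi_rb_r=M\nu_r^{8\e}$ and
$\pi_j\rho_j=\nu_j^{-2+10\e}$. For $r>t$ use \eqref{sym}.

Each component of $Q$ tends to zero, and so does $\eta$. The components of $U_k$
converge weak-$*$ in $L^\infty$ and are bounded by $C\pi_r$. By \eqref{theta} we may
pass to the limit in all the series. With $U_k=\pa_ku-J_kz$, we get almost everywhere
\begin{equation}\label{limit}
\pa_kz=WU_k+\psi(e_k+\pa_kv),\qquad F^{-1}\pa_kX=e_k+\pa_kv+\psi^\top U_k .
\end{equation}
In particular $\Lip z_{(r)}=O(\theta_r/\pi_r)=o(1)$, so $z\in\Z$. The set $\Z$ is
convex, and compact for locally uniform convergence of components. The map
$\zeta\mapsto z$ is continuous, being componentwise a uniform limit of continuous
maps. By the Schauder--Tychonoff theorem it has a fixed point. Take $\zeta=z$.

Put $H_k=1-\dot p_k^\top z$. This series converges uniformly, so $H_k$ is continuous,
and $H_k=1+o(1)$. By \eqref{fast} and \eqref{uv},
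\begin{equation}\label{UH}
U_k=H_kp_k-T\pa_kz,\qquad e_k+\pa_kv=H_ke_k-p^\top\pa_kz .
\end{equation}
Let $L=WT+\psi p^\top$. The first equation of \eqref{limit} becomes
$$
(I+L)\pa_kz=H_k(Wp+\psi)e_k .
$$
Consider the Banach space of sequences with norm $\sum_r\pi_r|x_{(r)}|$. It contains
$\pa_kz(y)$ for almost every $y$. By \eqref{fastb} and \eqref{theta}, $L(y)$ has
operator norm $o(1)$ on it. Define
$$
Z=(I+L)^{-1}(Wp+\psi),\qquad Y=p-TZ,\qquad Y_0=I-p^\top Z,\qquad \Phi=Y_0+\psi^\top Y .
$$
Then $\pa_kz=H_kZe_k$, and \eqref{limit} and \eqref{UH} give
\begin{equation}\label{DX}
\pa_kX=H_k\,F\Phi e_k .
\end{equation}
The matrix $\Phi$ is orthogonal. Indeed $Z=WY+\psi Y_0$, so \eqref{sym} and
\eqref{fast} give
$$
\Phi^\top\Phi=Y_0^\top Y_0+Y^\top Z+Z^\top Y=I+Z^\top(pp^\top-T-T^\top)Z=I .
$$

It remains to show that $\Phi$ is $C^\al$. We have $|Y_{(r)}|\le C\pi_r$ and
$|Y_0|\le C$, hence $\pi_r|Z_{(r)}|=O(\theta_r)$. Let $\Delta$ now denote the
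difference of values at two points at distance $h$, and put $\mu_j=\min(1,\kappa_jh)$.
By \eqref{fastb},
$$
|\Delta p_{(t)}|\le C\pi_t\mu_t,\qquad |\Delta T_{(rt)}|\le C\pi_r\pi_t\mu_t .
$$
The blocks in \eqref{theta} were created at stage $j$, so they have frequency at most
$10\nu_j$. Their differences thus satisfy \eqref{theta} with an extra factor $\mu_j$.
With each factor evaluated at the appropriate one of the two points,
$$
(I+L)\Delta Z=(\Delta W)Y+(\Delta\psi)Y_0+W\Delta p-W(\Delta T)Z-\psi(\Delta p)^\top Z .
$$
Every term on the right has norm $O(\sum_j\theta_j\mu_j)$ in the Banach space above.
The same bound follows for $\Delta Z$, and then for $\Delta\Phi$. Finally,
$$
\sum_j\theta_j\mu_j\le h^\al\sum_j\nu_j^{3\al-2+18\e}=O(h^\al).
$$

The right side of \eqref{DX} is therefore continuous, so $X$ is $C^1$. For large $m_0$
and small $s_0$, the $H_k$ are close to $1$ and $F,\Phi$ are close to $I$. Thus
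$|DX-I|\le\min(s,\frac12)$, and $X$ is a diffeomorphism of $\rr^n$. The vectors
$E_k=F\Phi e_k$ are $g$-orthonormal and $C^\al$. \qed

\section{Sharpness of the Exponent}

We follow the mollification method of Constantin, E and Titi \cite{CET}, as used for
isometric immersions by Conti, De Lellis and Sz\'ekelyhidi \cite{CDS}. One more lemma
is needed because the lengths $|\pa_kX|_g$ are only continuous. Work in a smooth
chart, and write $f_\ell=f*\mu$, where $\mu$ is a radial mollifier supported in the
ball of radius $\ell$. In this section $O(\cdot)$ is locally uniform as $\ell\to0$. We
use Young's inequality \cite{Young}. If $\al>1/2$ and $f_1,f_2$ are $C^1$ on an
interval of length $\ell$, then, with $\langle\cdot\rangle_\al$ the H\"older seminorm,
\begin{equation}\label{young}
\Big|\int f_1\,df_2\Big|\le C_\al\,\ell^\al\langle f_2\rangle_\al
\big(\sup|f_1|+\ell^\al\langle f_1\rangle_\al\big).
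\end{equation}

\begin{lem}\label{frob}
Let $1/2<\al<1$, and let $\varphi$ be a $C^1$ function with $d\varphi\ne0$. If
$\theta$ is a nowhere vanishing $C^\al$ one-form proportional to $d\varphi$, then
$\theta_\ell\wedge d\theta_\ell=O(\ell^{2\al-1})$.
\end{lem}

\para{Proof.} After a rigid motion, the point considered is $0$ and
$\theta(0)=c\,dx_n$. We have $\theta_\ell(0)=c\,dx_n+O(\ell^\al)$ and
$d\theta_\ell=O(\ell^{\al-1})$. So only the $(i,j)$ components of $d\theta_\ell(0)$
with $i,j<n$ need to be estimated. Put $s_i=-\theta_i/\theta_n$. On the support of
$\mu$ we have $\theta_i=-cs_i+O(\ell^{2\al})$. It therefore suffices to prove
$$
{\mathcal I}:=\int(s_j\,\pa_i\mu-s_i\,\pa_j\mu)\,dx=O(\ell^{2\al-1}).
$$
Write $x=(x',x_n)$. The level set of $\varphi$ through $(0,t)$ is a graph
$x_n=q(x',t)$, where $q$ is $C^1$ and $q_t$ is close to $1$ near $0$. Its slopes
$q_i=s_i(x',q)$ are $C^\al$ and vanish at $0$. With $\tilde\mu(x',t)=\mu(x',q(x',t))$,
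a change of variables gives
$$
{\mathcal I}=\int q_t\,(q_j\,\pa_i\tilde\mu-q_i\,\pa_j\tilde\mu)\,dx'dt .
$$
Keep $\tilde\mu$ fixed and replace $q$ by a mollification at a scale much smaller than
$\ell$. Integration by parts turns the integral into
$-\int\tilde\mu\,(q_j\pa_tq_i-q_i\pa_tq_j)\,dx'dt$. By \eqref{young}, each integral in
$t$ is $O(\ell^{2\al-n})$, and $x'$ ranges over a set of measure $O(\ell^{n-1})$. The
mollifications converge to $q$ in $C^1$, so the bound holds for $\mathcal I$. \qed

\begin{thm}\label{rigid}
Let $g$ be smooth and $n\ge4$. Orthogonal coordinates with a $C^\al$ frame, $\al>2/3$,
satisfy \eqref{obs}.
\end{thm}

\para{Proof.} We may assume $\al<1$. The coframe $\theta^i$ dual to $E_i$ is $C^\al$,
and $\theta^i$ is proportional to $dy_i$. We first recall the commutator estimate. If
$\Psi$ is smooth, $f\in C^\al$ and $\Psi(f)=0$, then
$$
\Psi(f_\ell)=O(\ell^{2\al}),\qquad \pa[\Psi(f_\ell)]=O(\ell^{2\al-1}).
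$$
To see this at $x_0$, write $\Psi(f_\ell)=\Psi(f_\ell)-\Psi(f)*\mu$ and subtract from
$\Psi$ its affine Taylor polynomial at $f(x_0)$, which contributes nothing.

Apply the estimate to $f(x)=(x,\theta^1,\dots,\theta^n)$. The Gram matrix $\Gamma$ of
the forms $\theta^i_\ell$ satisfies $\Gamma=I+O(\ell^{2\al})$ and
$\pa\Gamma=O(\ell^{2\al-1})$. So $\hat\theta=\Gamma^{-1/2}\theta_\ell$ is a smooth
orthonormal coframe. It converges locally uniformly to $\theta$, and its first
derivatives are $O(\ell^{\al-1})$. By Lemma \ref{frob},
$\hat\theta^i\wedge d\hat\theta^i=O(\ell^{2\al-1})$.

Let $\hat E_i$ be the dual frame and $\omega_{ijk}=g(\nabla_{\hat E_k}\hat E_j,\hat E_i)$,
with $\nabla$ the Levi-Civita connection. By Koszul's formula,
$\omega_{ijk}=O(\ell^{\al-1})$ in general, and $\omega_{ijk}=O(\ell^{2\al-1})$ when
$i,j,k$ are distinct. Also $\omega_{iik}=0$. Now
\begin{align*}
g(R(\hat E_k,\hat E_l)\hat E_j,\hat E_i)={}&\hat E_k\omega_{ijl}-\hat E_l\omega_{ijk}\\
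&+\sum_m\big(\omega_{imk}\omega_{mjl}-\omega_{iml}\omega_{mjk}
-\omega_{ijm}\omega_{mlk}+\omega_{ijm}\omega_{mkl}\big).
\end{align*}
Let $i,j,k,l$ be distinct. Each nonzero product has a factor with distinct indices, so
it is $O(\ell^{3\al-2})$. After multiplication by a test function and integration by
parts, the first two terms are $O(\ell^{3\al-2})$ as well. The left side thus tends to
zero in distributions. It also converges locally uniformly to
$g(R(E_k,E_l)E_j,E_i)$. \qed

\begin{cor}\label{sharp}
Let $g$ be smooth and let $x_0$ be a point.
\begin{enumerate}
\item[(a)] If $n\ge4$ and the Weyl tensor is nonzero at $x_0$, then for every
$\al<2/3$ there are orthogonal coordinates with a $C^\al$ frame that violate
\eqref{obs} at $x_0$.
\item[(b)] If $n\ge6$, there is an open dense set of algebraic curvature tensors with
the following property. When $R(x_0)$ lies in it, orthogonal coordinates with a $C^\al$
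frame exist near $x_0$ for every $\al<2/3$ and for no $\al>2/3$.
\end{enumerate}
\end{cor}

\para{Proof.} The tensors that satisfy \eqref{obs} in every orthonormal basis form a
proper $O(n)$-invariant subspace, which contains all tensors with zero Weyl part. The
Weyl tensors form an irreducible representation \cite[Ch.~1]{Besse}, so the subspace
contains no others. In (a), some basis therefore violates \eqref{obs}, and Theorem
\ref{main}(b) applies.

In a fixed basis, \eqref{obs} defines a subspace of codimension $2\binom n4$. Its orbit
under $O(n)$ is closed. The orbit has measure zero if $2\binom n4>\binom n2$, that is,
if $n\ge6$. Take its complement and apply Theorems \ref{main} and \ref{rigid}. \qed

\section{Numerical Methods for Regime-Switching Games}

\subsection{Formulation}

The notation of Section III is no longer in force. Let $\iota(t)$ be a Markov chain on
a finite set $\M$ with generator $(q_{\iota\ell})$, and let $w$ be an independent
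Brownian motion. As in \cite{SY}, consider
$$
dx(t)=b(x(t),\iota(t),u_1(t),u_2(t))\,dt+\sigma(x(t),\iota(t))\,dw(t),
$$
with controls in compact sets $U_1,U_2$. Let $\tau$ be the exit time from a bounded
domain $G\subset\rr^n$, and let $\beta>0$. Player 1 minimizes and player 2 maximizes
$$
E\Big[\int_0^\tau e^{-\beta t}\,\tilde k(x(t),\iota(t),u_1(t),u_2(t))\,dt
+e^{-\beta\tau}\tilde g(x(\tau),\iota(\tau))\Big].
$$
We use the following assumptions.
\begin{itemize}
\item[(A1)] $\pa G$, $\sigma(\cdot,\iota)$ and $\tilde g(\cdot,\iota)$ are smooth, and
$A=\sigma\sigma^\top$ is positive definite near $\overline G$.
\item[(A2)] $b$ and $\tilde k$ are continuous, and Lipschitz in $x$ uniformly in the
controls.
\item[(A3)] For all $x,\iota$ and $p\in\rr^n$,
$\min_{U_1}\max_{U_2}(b\cdot p+\tilde k)=\max_{U_2}\min_{U_1}(b\cdot p+\tilde k)
=:H(x,\iota,p)$.
\end{itemize}
Neither diagonal dominance nor separability is assumed. The Isaacs system is
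\begin{equation}\label{isaacs}
\tfrac12\operatorname{tr}(AD^2V)+H(x,\iota,DV)+\sum_\ell q_{\iota\ell}V(x,\ell)=\beta V
\ \text{ in }G,\qquad V=\tilde g\ \text{ on }\pa G .
\end{equation}
It has a solution in $C^{2,\al}(\overline G)$ for every $\al<1$. This is standard: $H$
is Lipschitz in $p$, the maximum principle bounds $V$, and the $W^{2,p}$ and Schauder
estimates allow the Leray--Schauder theorem to be applied \cite{GT}. By It\^o's
formula, Borel selectors of the saddle points in (A3) at $p=DV$ are optimal feedback
controls, and $V$ is the value of the game.

\subsection{Markov Chain Approximations}

Fix $0<\al<2/3$. For each regime $\iota$, apply Theorem \ref{main} to
$g=A(\cdot,\iota)^{-1}$. We cover $\overline G$ by finitely many balls $B(x_c,r_c)$
such that the closure of $B(x_c,4r_c)$ lies in the range of orthogonal coordinates
$X_c$ with a $C^\al$ frame. The label $c$ also records the regime. The states of the
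chain are pairs $(x,c)$ with $x\in X_c(h{\mathbb Z}^n)\cap B(x_c,4r_c)$. For $x\in G$
and a regime $\ell$, choose a label $c'$ of that regime with $x\in B(x_{c'},r_{c'})$.
Let $N_\ell(x)$ be a nearest state with label $c'$. It lies within $O(h)$ of $x$.

States with $x\notin G$ are absorbing, with cost $\tilde g$. We keep only those that can
be reached from $G$. From a state with $x\in G$ and $|x-x_c|\ge3r_c$, the chain changes
grids by moving to $N_\iota(x)$, at no cost and in no time. All other states are called
regular.

At a regular state $x=X_c(y)$, put $d_j^\pm=X_c(y\pm he_j)-x$. Let $l_j^\pm$ be the
$g$-lengths of the corresponding grid edges, which are comparable to $h$. Then
\begin{equation}\label{edges}
d_j^\pm=\pm l_j^\pm\big(E_j(x)+O(h^\al)\big),\qquad
A(x,\iota)=\sum_jE_j(x)E_j(x)^\top .
\end{equation}
For a pair of actions $r\in U_1\times U_2$, give the move $d_j^\pm$ the rate
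$$
\lambda_j^\pm=\frac1{l_j^++l_j^-}\Big(\frac1{l_j^\pm}\pm s_j\Big),
\quad\text{where $s\in\rr^n$ solves }\sum_{j,\pm}\lambda_j^\pm d_j^\pm=b(x,\iota,r).
$$
By \eqref{edges}, the matrix of this linear system has columns $E_j+O(h^\al)$. So $s$
is affine in $b$, and $s=O(h^{\al-1})$. For small $h$ the rates are positive, and
\begin{equation}\label{cov}
\sum_{j,\pm}\lambda_j^\pm d_j^\pm(d_j^\pm)^\top=A(x,\iota)+O(h^\al).
\end{equation}
Give the move to $N_\ell(x)$ the rate $q_{\iota\ell}$ for $\ell\ne\iota$. The total
rate $\Lambda$ does not depend on $r$. The transition probabilities are the rates
divided by $\Lambda$. One step costs $\tilde k/(\Lambda+\beta)$ and has discount factor
$\Lambda/(\Lambda+\beta)$.

\subsection{Saddle Points and Convergence}

\begin{thm}\label{game}
Assume {\rm(A1)--(A3)} and let $0<\al<2/3$. For small $h$, the Markov game above has a
saddle point in pure stationary strategies. Its value satisfies
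$|V^h(x,c)-V(x,\iota)|\le Ch^\al$ at every state with $x\in G$, where $\iota$ is the
regime of $c$ and $C$ does not depend on $h$.
\end{thm}

\para{Proof.} Let $L_h^r$ be the generator with the above rates. At regular states the
dynamic programming equation is
\begin{equation}\label{dpe}
\beta V^h=\min_{U_1}\max_{U_2}\,(L_h^rV^h+\tilde k).
\end{equation}
The dynamic programming operator is monotone. Its square is a contraction, because a
change of grids leads to a regular or absorbing state. So there is a unique solution
$V^h$. As with the central differences of \cite{SY}, the actions enter $L_h^rV^h$ only
through $b\cdot p$, for a vector $p$ that does not depend on them. By (A3), each static
game in \eqref{dpe} has a pure saddle point. These form a stationary saddle point, by
Shapley's argument \cite{Shapley}.

Extend $V$ to a $C^{2,\al}$ function on $\rr^n$. By Taylor's formula, \eqref{isaacs}
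and \eqref{cov}, it satisfies \eqref{dpe} up to $O(h^\al)$. Take smooth functions
$0\le\varphi_c\le1$ equal to $0$ on $B(x_c,2r_c)$ and to $1$ outside $B(x_c,3r_c)$. Put
$$
V^\pm(x,c)=V(x,\iota)\pm\big(C_1h\varphi_c(x)+C_2h^\al\big).
$$
For large $C_1$, a change of grids does not increase $V^+$ or decrease $V^-$. We have
$L_h^r(h\varphi)=O(h)$, and the absorbing states lie within $O(h)$ of $\pa G$. For large
$C_2$, therefore, $V^+$ is a supersolution and $V^-$ a subsolution at all states.
Monotonicity gives $V^-\le V^h\le V^+$. \qed

\section{Further Remarks}

Theorems \ref{main} and \ref{rigid} leave the endpoint $\al=2/3$ open. In dimensions
four and five, they show that $2/3$ is the threshold for the identity \eqref{obs}. They
do not decide the existence of coordinates above that exponent, since the dimension
count in Corollary \ref{sharp} needs $n\ge6$. The existence theorem is local, except
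for metrics close to the Euclidean one. It concerns the frame, and the best H\"older
exponent of the full derivative $DX$ is a separate question.

In Theorem \ref{game}, the error is controlled by the directions of the grid lines,
because uneven spacing along a line is absorbed into the rates. The theorem shows what
$2n$ neighbors can achieve on fixed curvilinear grids. We do not claim that its rate is
optimal, or that the scheme is more efficient than one with a wider stencil. Diffusion
matrices that depend on the controls are not covered, since they generally cannot be
diagonalized simultaneously even at one point.

\begin{thebibliography}{99}
\small
\bibitem{Besse} A. L. Besse, {\it Einstein Manifolds}, Springer, 1987.

\bibitem{BZ} J. F. Bonnans and H. Zidani, Consistency of generalized finite difference
schemes for the stochastic HJB equation, {\it SIAM J. Numer. Anal.} 41 (2003),
1008--1021.

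\bibitem{CET} P. Constantin, W. E, and E. S. Titi, Onsager's conjecture on the energy
conservation for solutions of Euler's equation, {\it Comm. Math. Phys.} 165 (1994),
207--209.

\bibitem{CDS} S. Conti, C. De Lellis, and L. Sz\'ekelyhidi Jr., $h$-principle and
rigidity for $C^{1,\alpha}$ isometric embeddings, in {\it Nonlinear Partial
Differential Equations}, Abel Symp. 7, Springer, 2012, 83--116.

\bibitem{DFT} M. Dajczer, L. A. Florit, and R. Tojeiro, The vectorial Ribaucour
transformation for submanifolds and applications, {\it Trans. Amer. Math. Soc.} 359
(2007), 4977--4997.

\bibitem{DY} D. M. DeTurck and D. Yang, Existence of elastic deformations with
prescribed principal strains and triply orthogonal systems, {\it Duke Math. J.} 51
(1984), 243--260.

\bibitem{GM} P. Gauduchon and A. Moroianu, Non-existence of orthogonal coordinates on
the complex and quaternionic projective spaces, {\it J. Geom. Phys.} 155 (2020),
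103770; arXiv:1907.05882.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, {\it Elliptic Partial Differential
Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Gromov} M. Gromov, {\it Partial Differential Relations}, Springer, 1986.

\bibitem{Inauen} D. Inauen, Flexibility of codimension one $C^{1,\theta}$ isometric
immersions, arXiv:2603.08382, 2026.

\bibitem{Isett} P. Isett, A proof of Onsager's conjecture, {\it Ann. of Math.} 188
(2018), 871--963.

\bibitem{Johnson} D. L. Johnson, Orthogonal coordinates on 4 dimensional K\"ahler
manifolds, arXiv:2305.05083, 2023.

\bibitem{Kushner} H. J. Kushner, Numerical approximations for stochastic differential
games, {\it SIAM J. Control Optim.} 41 (2002), 457--486.

\bibitem{KD} H. J. Kushner and P. Dupuis, {\it Numerical Methods for Stochastic Control
Problems in Continuous Time}, 2nd ed., Springer, 2001.

\bibitem{LM} Q. P. Liu and M. Ma\~nas, Vectorial Ribaucour transformations for the
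Lam\'e equations, {\it J. Phys. A} 31 (1998), L193--L200.

\bibitem{MW} T. S. Motzkin and W. Wasow, On the approximation of linear elliptic
differential equations by difference equations with positive coefficients, {\it J.
Math. and Phys.} 31 (1953), 253--259.

\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings, {\it Ann. of Math.} 60 (1954),
383--396.

\bibitem{Reisinger} C. Reisinger, The non-locality of Markov chain approximations to
two-dimensional diffusions, arXiv:1605.06348, 2016.

\bibitem{Shapley} L. S. Shapley, Stochastic games, {\it Proc. Nat. Acad. Sci. USA} 39
(1953), 1095--1100.

\bibitem{SY} Q. S. Song and G. Yin, Existence of saddle points in discrete Markov games
and its application in numerical methods for stochastic differential games,
arXiv:math/0603600, 2006.

\bibitem{Tod} K. P. Tod, On choosing coordinates to diagonalize the metric, {\it
Classical Quantum Gravity} 9 (1992), 1693--1705.

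\bibitem{WY} S. Wenger and R. Young, Constructing H\"older maps to Carnot groups,
arXiv preprint, 2018.

\bibitem{Young} L. C. Young, An inequality of the H\"older type, connected with
Stieltjes integration, {\it Acta Math.} 67 (1936), 251--282.

\bibitem{Zakharov} V. E. Zakharov, Description of the $n$-orthogonal curvilinear
coordinate systems and Hamiltonian integrable systems of hydrodynamic type, I:
Integration of the Lam\'e equations, {\it Duke Math. J.} 94 (1998), 103--139.
\end{thebibliography}

\end{document}
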